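\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\bf For Lur'e delay systems with a sector nonlinearity, global asymptotic stability is uniform up to relative degree two, but need not be at relative degree three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaillet, Wirth, Mironchenko and Brivadis showed that a globally asymptotically stable time-delay system may converge arbitrarily slowly from a bounded set of initial states. We show that this already happens for a stable third-order linear plant in negative feedback with one smooth nonlinearity in the sector $[0,\infty)$. The plant has a single linear delayed term, whose gain and delay can both be arbitrarily small. The example is minimal in its class. For linear plants with discrete delays and one undelayed, locally Lipschitz scalar nonlinearity, global asymptotic stability is uniform if the undelayed part has relative degree one, or if it has relative degree two and the nonlinearity obeys a one-sided sector bound. A second example shows that this bound cannot be dropped.
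\end{abstract}

\section{Introduction}

For a time-invariant ordinary differential equation (ODE), global asymptotic stability (GAS) is automatically uniform (UGAS). For a time-delay system (TDS) with continuous initial states, UGAS holds precisely when GAS is accompanied by bounded reachability sets (BRS) \cite{KPCW}. Mancilla-Aguilar and Haimovich \cite{MH} disproved two conjectures of \cite{survey} by exhibiting a GAS system that is not BRS. A related pathology, concerning boundedness, goes back to Kato \cite{Kato}. Uniformity can be restored by changing the state space \cite{KPCW,BCMW}.

The system in \cite{MH} is still uniformly globally attractive (UGA). Chaillet, Wirth, Mironchenko and Brivadis \cite{CWMB} removed this last uniformity. Their system, with four states and two discrete delays, is GAS and locally exponentially stable, yet converges arbitrarily slowly from a bounded set.

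Both examples derive from the switched system in \cite[Example 3.5]{MGSW}. In both, delayed variables switch between vector fields and multiply cubic terms. It is argued in \cite{CWMB} that the phenomenon does not need an exotic class of TDS, and one may ask how far this goes. Can it occur when the delayed state enters linearly, with a small gain? Can it occur in a Lur'e system, that is, a linear plant in feedback with a single static nonlinearity \cite[Chapter 7]{Khalil}?

We answer both questions positively, with three states and one delay. We also show that no Lur'e example with a sector nonlinearity has fewer states. The deciding quantity is the relative degree $r$ of the undelayed part of the plant. The table indicates whether GAS implies UGAS for all such systems with a given $r$. In each negative case, even UGA fails.
\begin{center}
\begin{tabular}{l|ccc}
 & $r=1$ & $r=2$ & $r=3$\\ \hline
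sector nonlinearities & yes & yes & no\\
all locally Lipschitz nonlinearities & yes & no & no
\end{tabular}
\end{center}

From \cite{MH} we take the idea of treating the delayed state as an input and exploiting the gap between continuous and measurable inputs. From \cite{CWMB} we take the idea of following a large transient by a decay that is at most exponential. Their switching mechanism is not available here, because our input is additive, and it is replaced by a different one.

Section \ref{sec-prel} fixes the terminology. Section \ref{sec-main} states the results, and Section \ref{sec-proofs} proves them.

\section{Preliminaries}\label{sec-prel}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $a_\pm:=\max\{\pm a,0\}$, and $\operatorname{meas}$ for Lebesgue measure. If $\theta$ is the largest delay, initial states $x_0$ belong to $C([-\theta,0],\R^n)$, with the supremum norm $\|\cdot\|$. Inputs are measurable and locally essentially bounded. A solution \emph{escapes} at time $T<\infty$ if its maximal interval of existence is $[0,T)$; it is then unbounded. In the proofs, $C$ is a constant that may change from line to line.

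\subsection{Definitions}
We consider the Lur'e system
\begin{equation}\label{lure}
\dot x(t)=Ax(t)+\sum_{j=1}^mA_jx(t-\theta_j)-b\,\psi\big(c^\top x(t)\big),
\end{equation}
where $x(t),b,c\in\R^n$, $0<\theta_1<\dots<\theta_m$, and $\psi:\R\to\R$ is locally Lipschitz with $\psi(0)=0$.

\begin{definition}[FC, BRS]
The system is \emph{forward complete (FC)} if no solution escapes. It is \emph{BRS} if it is FC and $\sup\{|x(t)|:\|x_0\|\le\Delta,\ 0\le t\le T\}<\infty$ for all $\Delta,T>0$.
\end{definition}

\begin{definition}[GAS, UGAS, LES]
An FC system is \emph{GAS} if the origin is Lyapunov stable and every solution tends to it. It is \emph{UGAS} if $|x(t)|\le\beta(\|x_0\|,t)$ for some $\beta\in\mathcal{KL}$, all $x_0$ and all $t\ge0$. It is \emph{locally exponentially stable (LES)} if, for some $M,\mu>0$, $|x(t)|\le M\|x_0\|e^{-\mu t}$ for all small $x_0$ and all $t\geq0$.
\end{definition}

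\begin{definition}[UGA, WUGA]
An FC system is \emph{UGA} if for all $\Delta,\rho>0$ there is $T$ such that $\|x_0\|\le\Delta$ implies $|x(t)|\le\rho$ for all $t\ge T$. It is \emph{weakly uniformly globally attractive (WUGA)} if the same holds with ``for some $t\in[0,T]$'' in place of ``for all $t\geq T$''.
\end{definition}

\begin{definition}[Relative degree, sectors]
The \emph{relative degree} of \eqref{lure} is the least $r\ge1$ with $c^\top A^{r-1}b\ne0$, and $r=\infty$ if there is none. We call $\psi$ a \emph{sector nonlinearity} if $y\psi(y)\ge0$ for all $y$. More generally, $\psi$ obeys a \emph{one-sided sector bound} if, on each of $[1,\infty)$ and $(-\infty,-1]$, the ratio $\psi(y)/y$ is bounded above or bounded below.
\end{definition}

Let $\mathcal W$ be the sum of the ranges of the $A_j$, and consider
\begin{equation}\label{ode}
\dot x=Ax-b\,\psi(c^\top x)+v(t),\qquad v(t)\in\mathcal W.
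\end{equation}
We use two known results.
\begin{itemize}
\item[(R1)] System \eqref{lure} is FC if and only if no solution of \eqref{ode} with a continuous input escapes. It is BRS if and only if no solution of \eqref{ode} escapes, whatever the input \cite[Theorems 9 and 10]{MH}.
\item[(R2)] System \eqref{lure} is UGAS if and only if it is GAS and BRS \cite[Theorem 1]{KPCW}.
\end{itemize}

\section{The counter-example}\label{sec-main}

\subsection{Main statement}
Our example has state $x=(y,p,w)$ and reads
\begin{equation}\label{ex}
\dot y(t)=-y(t)+p(t)+\varepsilon y(t-\theta),\qquad
\dot p(t)=-p(t)+w(t),\qquad
\dot w(t)=-w(t)-\psi(y(t)).
\end{equation}
This is the negative feedback interconnection of $\psi$ with the plant
\[
G(s)=\frac{1}{(s+1)^2\,(s+1-\varepsilon e^{-\theta s})}.
\]
For $0\le\varepsilon<1$, the plant is positive and exponentially stable for every delay. Its relative degree is three.

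\begin{proposition}[GAS \& LES $\nRightarrow$ WUGA at relative degree three]\label{prop1}
There is a $C^\infty$ sector nonlinearity $\psi$ such that, for every $\theta>0$ and every $\varepsilon\in(0,1/8]$, system \eqref{ex}
\begin{enumerate}
\item[1)] is FC,
\item[2)] is LES,
\item[3)] is GAS,
\item[4)] is not BRS,
\item[5)] is neither UGA nor WUGA: there is $\Delta>0$ such that, for every $T>0$, some solution with $\|x_0\|\le\Delta$ satisfies $|x(t)|\ge1$ for all $t\in[0,T]$.
\end{enumerate}
\end{proposition}

The radius $\Delta$ depends on $\varepsilon$ and $\theta$, but $\psi$ does not. The proofs of Items 1) to 3) also cover $\varepsilon=0$, where \eqref{ex} is an ODE and hence UGAS. Thus an arbitrarily weak and short linear echo of the output preserves GAS and destroys its uniformity.

\subsection{Rationale behind this example}
Replacing the delayed term by an input gives
\begin{equation}\label{ctrl}
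\dot y=-y+p+u,\qquad \dot p=-p+w,\qquad \dot w=-w-\psi(y).
\end{equation}
The graph of $\psi$ consists of bumps placed alternately right and left of the origin, at rapidly growing distances. Each bump is a plateau, which we call a \emph{wall}, carrying a much taller and very thin \emph{spike}.

A discontinuous input can hold $y$ on a spike long enough for $|w|$ to become very large. This throws $y$ to the next wall, which brings it to rest just at the foot of the next spike. Repeating the maneuver produces an escape.

A continuous input is almost constant near any given time. It can hold $y$ only briefly, so the throw is weaker and $y$ stops short of the next spike. This gives FC.

After two delay intervals the delayed term is smooth, and the spikes have almost no effect. A wall alone is too weak to throw $y$ to the next one, and GAS follows. Finally, interrupting the maneuver at a late stage leaves a large $w$ that decays only exponentially. This rules out UGA.

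Here are the precise ingredients. Set $\sigma_k:=(-1)^k$.

\begin{lemma}[Walls and spikes]\label{lem1}
There are positive numbers $a_k,K_k,J_k,s_k,\eta_k$ and $C^\infty$ functions $\alpha_k,\beta_k$, $k\geq 1$, with the following properties, where $F_1:=0$, $F_{k+1}:=K_k+J_k^2$ and
\[
\psi(y):=\sum_{k\ge1}\sigma_k\,(\alpha_k+\beta_k)(\sigma_ky).
\]
\begin{enumerate}
\item[(a)] $a_1=3$, $K_1=10$, $a_{k+1}=4K_k$, $J_k\ge ka_{k+1}$, $K_{k+1}\ge F_{k+1}$, $7J_k^2\sqrt{\eta_k}\le1$ and $a_k<s_k<a_k+\frac12$.
\item[(b)] The wall $\alpha_k$ has values in $[0,K_k]$, equals $K_k$ on $[a_k,a_k+1]$ and vanishes outside $[a_k-1,a_k+2]$. The spike $\beta_k$ has values in $[0,J_k^2]$, equals $J_k^2$ at $s_k+\eta_k$ and vanishes outside $(s_k,s_k+2\eta_k)$.
\item[(c)] $s_{k+1}-a_{k+1}\ge\frac12(J_ka_{k+1})^{3/4}K_{k+1}^{-1/2}$.
\item[(d)] There are states $\xi_k$ such that, for each $k$, an input with $|u|\le1$ steers \eqref{ctrl} from $\xi_k$ to $\xi_{k+1}$ and then into $\Omega_{k+1}$, where
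\[
\Omega_k:=\{a_k<\sigma_ky<s_k,\ \ -K_k<\sigma_kp<0,\ \ -K_k<\sigma_kw<-k(F_k+1)\}.
\]
This takes time at most $2^{-k}$, and $|x|\ge2$, $|y|\le s_{k+1}$ along the way.
\end{enumerate}
\end{lemma}

By (a), $a_k+2\le K_k$. The bumps therefore have disjoint supports, and $\psi$ is a smooth sector nonlinearity vanishing on $[-2,2]$. The bumps of index less than $k$ are bounded by $F_k\le K_k$. Consequently,
\begin{equation}\label{force}
\sigma_ky<a_{k+2}-1\quad\Longrightarrow\quad\sigma_k\psi(y)\le K_k+\beta_k(\sigma_ky).
\end{equation}

The second lemma is a sublevel set estimate of van der Corput type (see \cite{CCW}) that allows for an input.

\begin{lemma}[Time spent in a spike]\label{lem2}
Let $\dot y=-y+p+u$ and $\dot p=-p+w$ on an interval $[t',t'']$ of length at most $1$. Assume that $|u-u^*|\le\delta$ and $w+u^*-s\le-L<0$ there, for constants $u^*,s,\delta,L$. Let $\eta>0$ and $\mu:=\operatorname{meas}\{t\in[t',t'']:|y(t)-s|\le\eta\}$. Then
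\begin{equation}\label{occ}
\mu\le11\delta/L+7\sqrt{\eta/L}.
\end{equation}
If $\mu>0$, then also
\begin{equation}\label{top}
y(t'')\le s+e(\eta+2\delta+2\eta/\mu).
\end{equation}
\end{lemma}

\subsection{Minimality of the example}

\begin{proposition}[Uniformity at low relative degree]\label{prop2}
Assume that $r\in\{1,\infty\}$, or that $r=2$ and $\psi$ obeys a one-sided sector bound. If \eqref{lure} is FC, then it is BRS. In particular, if it is GAS, then it is UGAS.
\end{proposition}

If $n\le2$, then $r\in\{1,2,\infty\}$ by the Cayley--Hamilton theorem. Among systems \eqref{lure} with a sector nonlinearity, \eqref{ex} therefore has the least possible dimension and relative degree.

For many plants the sector bound follows from GAS. Suppose that $\bar A:=A+\sum_jA_j$ is invertible and that the static gain $g_0:=-c^\top\bar A^{-1}b$ is nonzero. A root $y\ne0$ of $y+g_0\psi(y)$ yields the nonzero equilibrium $\bar A^{-1}b\psi(y)$. Under GAS, $\psi(y)/y+1/g_0$ thus has a constant sign on each half-line. So \emph{for $r=2$ and a nonzero static gain, GAS implies UGAS for every $\psi$}. This fails when the static gain is zero, as shown by the system
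\begin{equation}\label{ex2}
\dot w=y,\qquad \dot y=p+z(t-\theta),\qquad \dot p=-3p-3y-w-\psi(y),\qquad \dot z=-3z.
\end{equation}
Its plant is exponentially stable, with transfer function $s/(s+1)^3$, and $r=2$.

\begin{proposition}[The sector bound is needed at relative degree two]\label{prop3}
There is a $C^\infty$ function $\psi$, vanishing on $(-\infty,1]$, such that \eqref{ex2} has properties 1) to 5) of Proposition \ref{prop1} for every $\theta>0$.
\end{proposition}

\section{Proofs}\label{sec-proofs}

Changing the signs of the state and input, and replacing $\psi(y)$ by $-\psi(-y)$, preserves the form of \eqref{ode} and \eqref{ctrl}. This is what we mean by symmetry.

\subsection{Proof of Lemma \ref{lem1}}
We build $\psi$ along the trajectory, in the spirit of Littlewood's construction of unbounded forced oscillations \cite{Littlewood}. The states will be $\xi_k=\sigma_k(s_k,s_k,w_k)$ with $|w_k|\le K_k$. Start with $s_1=13/4$, $w_1=0$ and any $\alpha_1$ as in (b).

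Suppose that $\xi_k$, $\alpha_k$ and the bumps of index less than $k$ have been chosen. By symmetry, let $\sigma_k=1$. Put $a:=a_{k+1}=4K_k$. We choose four parameters $J,\eta,K,\rho$, in this order.

\emph{The throw.} Add a spike of height $J^2$ and half-width $\eta$, as in (b). Starting from $\xi_k$, apply $u=y-p+\frac12$ for time $2\eta$, which moves $y$ to $s_k+\eta$. Then apply $u=y-p$ for time $1/J$, which holds $y$ there. From then on let $u=0$.

For fixed $J$, the first phase changes the state by $O(\eta)$. In the second phase $\dot w=-w-K_k-J^2$. Hence, as $J\to\infty$ with $\eta$ small enough in terms of $J$, we have $|p-y|\le\frac12+o(1)$ throughout this phase, and at its end
\begin{equation}\label{kick}
y=s_k+o(1),\qquad p=s_k-\tfrac12+o(1),\qquad w=-J+O(1).
\end{equation}
In particular $|u|\le1$. Once $u=0$, we have $\dot y=-\frac12+o(1)$. So $y$ descends to $s_k$ within time $O(\eta)$, and \eqref{kick} still holds at that moment.

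\emph{The flight.} Outside the new spike, the nonlinearity built so far is bounded by $K_k$. Restart the clock and put $\tau=\sqrt J\,t$. For the system without that spike, as $J\to\infty$,
\[
(y,\ p/\sqrt J,\ w/J)\to(s_k-\tau^2/2,\ -\tau,\ -1)
\]
uniformly for bounded $\tau$. Moreover $\ddot y=w-2p+y<0$, so $y$ decreases and does not meet the spike again. It reaches $-a$ after time $O(J^{-1/2})$, with speed $v\sim\sqrt{2J(s_k+a)}$, and $|w|>2$ during the flight. Fix $J_k=J\ge ka$ and then $\eta_k=\eta$, so that $7J^2\sqrt\eta\le1$, the time used so far is less than $2^{-k-1}$, and $v>\sqrt{Ja}\ge a$.

\emph{The stop.} Add a wall $\alpha_{k+1}$ of height $K$ that vanishes outside $[a-\rho,a+2]$, with $\rho\le1$. For fixed $K$, the state on arrival at $y=-a$ tends, as $\rho\to0$, to the one just obtained. We first compute with this limiting state.

While the depth $d:=-y-a$ lies in $[0,1]$, it satisfies $(\frac{\mathrm d}{\mathrm dt}+1)^3d=-K-a$. Its initial data $d(0)=0$, $\dot d(0)=v$ and $\ddot d(0)$ do not depend on $K$. With $\tau=\sqrt K\,t$, it follows that
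\[
\sqrt K\,d\to v\tau-\tau^3/6\quad\text{in }C^2([0,2\sqrt v])\text{ as }K\to\infty.
\]
For large $K$, therefore, $d\in(0,\frac12)$ for $\tau\in(0,2\sqrt v]$, and $d$ has a unique, nondegenerate maximum near $\tau=\sqrt{2v}$. Its value is asymptotic to $\frac{2\sqrt2}{3}v^{3/2}K^{-1/2}$. Define $s_{k+1}:=a+\max d$, and let $\xi_{k+1}$ be the state at the maximum. Then (c) holds strictly. Also
\[
-p=\dot d+d+a,\qquad -w=\ddot d+2\dot d+d+a.
\]
At the maximum, $p=y$ and $|w|=O(\sqrt K)$, so $\xi_{k+1}$ has the required form. At $\tau=2\sqrt v$ we have $-p\to a-v<0$ and $-w\sim-2\sqrt{vK}$, so the state lies in $\Omega_{k+1}$ for large $K$.

Fix such a $K_{k+1}=K\ge F_{k+1}$, for which this phase lasts less than $2^{-k-1}$. Then fix $\rho$ so small that all these strict inequalities persist, with $s_{k+1}$ and $\xi_{k+1}$ now defined from the actual trajectory. Along it, $|y|\ge2$ or $|w|\ge2$, and $|y|\le s_{k+1}$. All later additions to $\psi$ vanish on $[-s_{k+1},s_{k+1}]$ and leave this trajectory unchanged. This completes the induction.

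\subsection{Proof of Lemma \ref{lem2}}
Set $Z:=e^{t-t'}(y-s)$ and $P:=e^{t-t'}(p+u^*-s)$. Then $|\dot Z-P|\le e\delta$ and $\dot P\le-L$.

Let $\mu>0$, and let $t_1$ and $t_3$ be the first and last times at which $|y-s|\le\eta$. There is another such time $t_2$ with $t_2-t_1\geq\mu/2$ and $t_3-t_2\ge\mu/2$. Since $|Z(t_i)|\le e\eta$, the means of $P$ over $[t_1,t_2]$ and $[t_2,t_3]$ are at most $e\delta+4e\eta/\mu$ in absolute value. Since $\dot P\le-L$, they differ by at least $L(t_3-t_1)/2\ge L\mu/2$. Thus $L\mu^2\le4e\delta\mu+16e\eta$, which gives \eqref{occ}.

The mean of $P$ over $[t_1,t_3]$ is at most $e\delta+2e\eta/\mu$. As $P$ decreases, this also bounds $P$ on $[t_3,t'']$. Integrating $\dot Z$ from $t_3$ to $t''$ gives \eqref{top}.

\subsection{Proof of 1): forward completeness}
By (R1), it suffices to consider \eqref{ctrl} with a continuous input. Suppose that a solution escapes at time $T$. Put
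\[
\gamma:=10^{-4},\qquad\delta:=\gamma^2/100,\qquad u^*:=u(T).
\]
Choose $t_0\in[0,T)$ with $T-t_0\le1$ and $|u-u^*|\le\delta$ on $[t_0,T]$. Take an even $k\ge10^5$ with $a_k>|x(t_0)|+\max_{[t_0,T]}|u|$. Write $J:=J_k$, $a:=a_{k+1}$ and $K:=K_{k+1}$.

Since $y$ must be unbounded, it leaves $(-s_{k+1},a_{k+2}-1)$ at a first time $t_1\in(t_0,T)$. On $[t_0,t_1]$ we have $\psi(y)\ge-K$. Hence $w\le K$, $p\le K$ and $y\le2K<a_{k+2}-1$. Therefore $y(t_1)=-s_{k+1}$. We show that this is impossible. All estimates below are on $[t_0,t_1]$.

\emph{Step 1: $w\ge-\gamma J$, and $w\ge-K_k-2$ whenever $y>a_k+2$.} By \eqref{force}, $\dot w\ge-\beta_k(y)$ whenever $w\le-K_k$. We use Lemma \ref{lem2} with $s=s_k+\eta_k>|u^*|$ and $\eta=\eta_k$.

On an interval where $w\le-\gamma J/2$, which is below $-K_k$, take $L=\gamma J/2$. By \eqref{occ} and (a), $w$ decreases there by at most
\[
J^2\big(22\delta/(\gamma J)+7\sqrt{\eta_k}\big)\le0.22\gamma J+1\le\gamma J/2.
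\]
As $w(t_0)>-K_k$, this proves the first claim.

If $w(t'')<-K_k-2$, let $t'<t''$ be the last time at which $w=-K_k$. On $[t',t'']$, the time spent in the spike is $\mu\ge2/J^2$. By \eqref{top}, $y(t'')\le s+e(\eta_k+2\delta+\eta_kJ^2)\le a_k+2$. This proves the second claim.

\emph{Step 2: $p\ge-B$, where $B:=4\sqrt{\gamma Ja}$.} Since $J\ge ka$, we have $B\ge8a$, and so $p(t_0)>-B/2$. On an interval where $p\le-B/2$, we have $\dot y\le2a-B/2\le-B/4$. Hence $y$ spends time at most $8a/B$ in $[-s_{k+1},a_k+2]$. By Step 1, $\dot p\ge-\gamma J$ during that time and $\dot p\ge0$ otherwise. So $p$ decreases on the interval by at most $8\gamma Ja/B=B/2$.

\emph{Step 3: the next spike is not reached.} Let $t_2<t_1$ be the last time at which $y=-a$, and put $\tau:=t-t_2\le1$. On $[t_2,t_1]$ we have $\dot w=-w+K$, so $w\ge-J+K\tau/2$. Variation of constants gives
\[
p\ge-B-J\tau+K\tau^2/12\ge-2B+K\tau^2/24,
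\]
because $J\tau\le K\tau^2/24+6J^2/K$ and $6J^2/K\le6\le B$. Moreover $-\dot y=y-p-u\le-p$. Therefore
\[
s_{k+1}-a\le\max_{\tau\ge0}\Big(2B\tau-\frac{K\tau^3}{72}\Big)\le10B^{3/2}K^{-1/2}=0.08\,(Ja)^{3/4}K^{-1/2}.
\]
This contradicts (c).

\subsection{Proof of 2) and 3): local exponential and global asymptotic stability}
Near the origin, \eqref{ex} coincides with its exponentially stable linear part. This gives LES.

For attractivity, take any solution. Its component $y$ is $C^2$ for $t>\theta$ and $C^3$ for $t>2\theta$. Define $\bar p:=\dot y+y$ and $\bar w:=\dot{\bar p}+\bar p$. For $t>2\theta$,
\begin{equation}\label{bar}
\dot y=-y+\bar p,\qquad\dot{\bar p}=-\bar p+\bar w,\qquad\dot{\bar w}=-\bar w+\varepsilon\bar w(t-\theta)-\psi(y).
\end{equation}
The delayed term has moved to the last equation, so Lemma \ref{lem2} now applies with $u=u^*=\delta=0$.

We claim that if $t\geq2\theta+2$ and $\sigma_ky<a_{k+2}-1$ on $[t-1,t]$, then
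\begin{equation}\label{key}
-\sigma_k\bar w(t)\le\tfrac12M+K_k+1,\qquad M:=\max_{[t-1-\theta,\,t]}(\sigma_k\bar w)_-.
\end{equation}
By symmetry, let $\sigma_k=1$. We may assume $\bar w(t)<0$. Let $t'$ be the least time in $[t-1,t]$ such that $\bar w\le0$ on $[t',t]$. Either $\bar w(t')=0$ or $t'=t-1$. By \eqref{occ} with $L=1$, $y$ spends time at most $7\sqrt{\eta_k}$ in spike $k$ during $[t',t]$. Variation of constants and \eqref{force} give
\[
-\bar w(t)\le(e^{-1}+\varepsilon)M+K_k+7J_k^2\sqrt{\eta_k}.
\]
As $e^{-1}+\frac18<\frac12$, the claim follows.

Next, the solution is bounded. Choose $k\ge2$ with $|y|,|\bar p|,|\bar w|<3K_k$ on $[\theta+1,2\theta+2]$. As long as these three quantities are at most $3K_k$, we have $|y|<a_{k+1}-1$. Then \eqref{key}, for $k$ and for $k-1$, gives $|\bar w|\le\frac52K_k+1<3K_k$. The first two equations of \eqref{bar} then keep $|\bar p|$ and $|y|$ below $3K_k$. So the bound is never attained.

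We conclude by a descent, modeled on the small-gain argument for monotone systems in negative feedback \cite{AS}. Let $(\mathrm H_k)$ be the statement
\[
\limsup_{t\to\infty}\sigma_ky(t)<a_{k+2}-1.
\]
It holds for large $k$. If it holds for some $k\ge1$, then taking upper limits in \eqref{key} gives $\limsup(\sigma_k\bar w)_-\le2K_k+2$. By \eqref{bar}, $\limsup(-\sigma_ky)\le2K_k+2<a_{k+1}-1$, which is $(\mathrm H_{k-1})$.

Thus $(\mathrm H_0)$ holds, and $\psi(y)\le0$ for large $t$. The computation leading to \eqref{key} now gives $\limsup\bar w_-\le\frac12\limsup\bar w_-$. Hence $\liminf\bar w\geq0$ and $\liminf y\ge0$. Eventually $y\in(-2,a_2-1)$, where $\psi$ vanishes, and so $x(t)\to0$.

\subsection{Proof of 4) and 5): no bounded reachability sets and no uniform attractivity}
Fix $k_0$ with $2^{1-k_0}<\theta$, and put $\Delta:=|\xi_{k_0}|+1/\varepsilon$. Let $k>k_0$ be even, with $s_k\ge\Delta$. By (d), an input with $|u|\le1$ steers \eqref{ctrl} from $\xi_{k_0}$ into the open set $\Omega_k$ at a time $t_k<\theta$.

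Approximate this input in $L^1$ by continuous inputs bounded by $1$. By Gr\"onwall's lemma, the solutions converge uniformly on $[0,t_k]$. So there is a continuous $u$ with $|u|\le1$ for which $x(t_k)\in\Omega_k$, and $|x|\ge1$, $|y|\le s_k+1$ on $[0,t_k]$.

Take the initial state with $x_0(0)=\xi_{k_0}$ whose last two components are constant, and whose first component equals $u(\cdot+\theta)/\varepsilon$ on $[-\theta,t_k-\theta]$ and is affine on $[t_k-\theta,0]$. Then $\|x_0\|\le\Delta$, and the solution of \eqref{ex} agrees on $[0,t_k]$ with that of \eqref{ctrl}. Since $y(t_k)>a_k$ and $k$ is arbitrarily large, BRS fails.

Now let $t\in[t_k,t_k+\ln k]$. As long as $-3K_k\le y\le s_k$, we have $-F_k\le\psi(y)\le K_k$. Hence
\[
-K_k\le w(t)\le F_k-k(F_k+1)e^{-(t-t_k)}\le-1,\qquad-K_k\le p(t)\le0.
\]
Also $y(t-\theta)\in[-3K_k,s_k+1]$. Thus $\dot y<0$ if $y=s_k$, and $\dot y>0$ if $y=-3K_k$. These bounds therefore persist on the whole interval. We obtain $|x(t)|\ge1$ on $[0,\ln k]$, which proves Item 5).

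\subsection{Proof of Proposition \ref{prop2}}
Assume FC. By (R1), no solution of \eqref{ode} with a constant input escapes. By (R1) and (R2), it remains to exclude an escape at a time $T$ under a bounded input $v$. Suppose that one occurs. Then $y:=c^\top x$ is unbounded, since otherwise $\psi(y)$, and hence $x$, would be bounded. If $r=\infty$, then $c^\top e^{At}b\equiv0$, so $y$ does not depend on $\psi$ and is bounded. Two cases remain.

\medskip\noindent\textbf{Relative degree one.} Complete $y$ by linear coordinates $\zeta=Nx$ with $Nb=0$. Then
\[
\dot y=f(y)+g_1^\top\zeta+c^\top v,\qquad\dot\zeta=Q\zeta+g_2y+Nv,
\]
with $f$ locally Lipschitz. Eliminating $\zeta$ gives
\begin{equation}\label{volt}
\dot y(t)=f(y(t))+h(t)+\int_0^t\kappa(t-s)y(s)\,ds,\qquad\kappa(t):=g_1^\top e^{Qt}g_2,
\end{equation}
where $h$ is bounded and depends only on $v$ and $\zeta(0)$.

We first show that $|y(t)|\to\infty$. Let $Y(t):=\max_{[0,t]}|y|$. Near $T$, $|\dot y-f(y)|\le CY$. If $y(t_1)=y(t_2)$, then $\int_{t_1}^{t_2}f(y)\dot y\,dt=0$, so $\int_{t_1}^{t_2}\dot y^2=\int_{t_1}^{t_2}(\dot y-f(y))\dot y$. By the Cauchy--Schwarz inequality,
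\[
\int_{t_1}^{t_2}|\dot y|\le C(t_2-t_1)Y(t_2).
\]
Fix $t_0$ near $T$ with $C(T-t_0)<1$, and let $Y(t)>2Y(t_0)$. If $|y(t)|<Y(t)/2$, then within $[t_0,t]$ the function $|y|$ goes from $Y(t)/2$ up to $Y(t)$ and back, with $y$ of constant sign. This contradicts the last inequality. So $|y|\ge Y/2$ near $T$. By symmetry, let $y(t)\to+\infty$.

Restart the solution close to $T$. We may then assume that $y>0$ on $[0,T)$, that the analytic function $\kappa$ does not change sign on $[0,T]$, and that $g_1^\top e^{Qt}g_1\ge|g_1|^2/2$ there.

If $g_1=0$ and $c^\top\mathcal W=\{0\}$, then $\dot y=f(y)$, and the escape also occurs with zero input. Otherwise there is a solution $\tilde y$ with a constant input and $\tilde y(0)=y(0)$, whose forcing term in \eqref{volt} satisfies $\tilde h\ge1+\sup h$ on $[0,T]$. Indeed, if $g_1\ne0$, take zero input and let $\zeta(0)$ be a large multiple of $g_1$. If $g_1=0$, take a constant input with $c^\top v$ large. By FC, $\tilde y$ is bounded on $[0,T]$.

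Suppose that $\kappa\ge0$, and let $d:=\tilde y-y$. If $d\ge0$ on $[0,t_1]$ and $d(t_1)=0$, then \eqref{volt} gives $\dot d\ge\frac12$ almost everywhere just after $t_1$. Hence $\tilde y\ge y$ on $[0,T)$, a contradiction.

Suppose that $\kappa\le0$. We use the sliding method \cite{BN}. The pairs $t,\lambda\ge0$ with $t+\lambda<T$ and $\tilde y(t)\ge y(t+\lambda)$ form a nonempty compact set, because $y\to\infty$. Take such a pair $(t_1,\lambda)$ with $\lambda$ maximal. Then $d(t):=\tilde y(t)-y(t+\lambda)$ is nonpositive on $[0,T-\lambda)$ and vanishes at $t_1$. By \eqref{volt},
\[
\dot d(t)\ge f(\tilde y(t))-f(y(t+\lambda))+1+\int_0^t\kappa(t-s)d(s)\,ds-\int_0^\lambda\kappa(t+\lambda-s)y(s)\,ds.
\]
The last two terms, taken with their signs, are nonnegative. So $\dot d\ge\frac12$ almost everywhere just after $t_1$, which contradicts $d\le0$.

\medskip\noindent\textbf{Relative degree two.} Use the coordinates $y$, $p:=c^\top Ax$ and $\zeta=Nx$ with $Nb=0$. By the one-sided sector bound, $-(c^\top Ab)\psi$ is the sum of a function of at most linear growth and a continuous function $f$ that vanishes on $[-1,1]$ and does not change sign on either half-line. Hence, for some $\delta>0$,
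\[
\dot y=p+u,\qquad\dot p=f(y)+\ell(t),\qquad|u|\le\delta,\qquad|\ell|+|\dot\zeta|\le C(1+|y|+|p|+|\zeta|).
\]
Let $P(t):=1+\max_{[0,t]}|p|$. Gr\"onwall's lemma gives $|y|+|\zeta|+|\ell|\le CP$. In particular $P(t)\to\infty$.

Call a half-line \emph{restoring} if $yf(y)\le0$ on it, and \emph{repelling} otherwise. We need three auxiliary functions.
\begin{itemize}
\item $U(y):=-\int_0^yf\geq0$ on restoring half-lines, and $U:=0$ on repelling ones.
\item $\omega_+\equiv1$ if the positive half-line is restoring. Otherwise $\omega_+$ is smooth and nonincreasing, equal to $1$ for $y\le0$ and to $0$ for $y\ge1$. The function $\omega_-$ is defined symmetrically.
\item $\chi:\R\to[-1,1]$ is smooth and equals $\operatorname{sign}y$ for $|y|\ge1$.
\end{itemize}
Put $q:=p+\delta\chi(y)$ and
\[
E:=U(y)+\tfrac12\omega_+(y)q_+^2+\tfrac12\omega_-(y)q_-^2.
\]
We have $\dot q=f(y)+O(P)$ and $\dot y=q+u-\delta\chi(y)$. For $y\ge1$, the terms of $\dot E$ that contain $f$ add up to $f(y)(\delta-u)$ in the restoring case and to $-q_-f(y)$ in the repelling case. Both are nonpositive, and the case $y\le-1$ is symmetric. The terms $\omega_\pm'(y)q_\pm^2\,q$ are nonpositive too. All other terms are $O(P^2)$. Thus $\dot E\le CP^2$, which implies $E=o(P^2)$ as $t\to T$.

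There are times $t_1$ arbitrarily close to $T$ with $|p(t_1)|=P(t_1)-1$. By symmetry, assume $p(t_1)>0$ at such times. Since $E=o(P^2)$, we get $\omega_+(y(t_1))<1$ for $t_1$ close to $T$. So the positive half-line is repelling and $y(t_1)>0$.

After $t_1$, as long as $p>2\delta$, $y$ increases and $f(y)\ge0$. Hence
\begin{equation}\label{run}
p(t)\ge\max_{[t_1,t]}p-C(T-t_1)P(t)\ge P(t)/2>2\delta,
\end{equation}
provided that $t_1$ is close enough to $T$. So \eqref{run} holds on all of $[t_1,T)$, and $p/2\le\dot y\le2p$ there. Let $\Phi(y):=\int_0^yf$. Then $\frac{\mathrm d}{\mathrm dt}p^2\le4\frac{\mathrm d}{\mathrm dt}\Phi(y)+Cp^2$, and Gr\"onwall's lemma gives $p^2\le C(1+\Phi(y))$. Thus $y\to\infty$ and $\dot y\le C\sqrt{1+\Phi(y)}$. We obtain the Keller--Osserman condition \cite{Keller}
\begin{equation}\label{KO}
\int_0^\infty\frac{dy}{\sqrt{1+\Phi(y)}}<\infty.
\end{equation}

Finally, consider the solution with zero input and $(y,p,\zeta)(0)=(0,\lambda,0)$, where $\lambda\ge3$. It is global, and $|\ell|\le C_1P$ on $[0,1]$, with $C_1\ge1$ independent of $\lambda$. The argument for \eqref{run} gives $p\ge P/2$ on $[0,\tau]$, where $\tau:=1/(4C_1)$. On that interval $\frac{\mathrm d}{\mathrm dt}p^2\ge2\frac{\mathrm d}{\mathrm dt}\Phi(y)-4C_1p^2$, so $\dot y^2=p^2\ge(\lambda^2+\Phi(y))/e$. Therefore
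\[
\tau\le\sqrt e\int_0^\infty\frac{dy}{\sqrt{\lambda^2+\Phi(y)}}.
\]
By \eqref{KO} and dominated convergence, the right-hand side tends to $0$ as $\lambda\to\infty$. This is a contradiction.

\subsection{Proof of Proposition \ref{prop3}}
We take $\psi:=U'$, where $U\ge0$ is a staircase with rippled treads. Let $\phi$ be smooth and $1$-periodic, equal to $0$ near $0$ and to $1$ near $\frac12$, and monotone on $[0,\frac12]$ and on $[\frac12,1]$. Put $\Lambda_k:=k!$, $N_k:=(10^4\Lambda_k)^3$ and $h_k:=\sum_{1\le j<k}\Lambda_j^2$. Let $U:=0$ on $(-\infty,1]$ and, for $k\ge1$,
\[
U(y):=\begin{cases}h_k+\phi\big(2N_k(y-k)\big)&\text{on the tread }[k,k+\frac12],\\[2pt]
h_k+\Lambda_k^2\,\phi\big(y-k-\frac12\big)&\text{on the riser }[k+\frac12,k+1].\end{cases}
\]
Since $\psi$ vanishes near $0$, LES is immediate. The associated system with input is
\begin{equation}\label{ctrl2}
\dot w=y,\qquad\dot y=p+u,\qquad\dot p=-3p-3y-w-U'(y).
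\end{equation}

\medskip\noindent\textbf{Forward completeness.} Suppose that a solution of \eqref{ctrl2} with a continuous input escapes at time $T$. Then $y$ is unbounded above, since otherwise $U'(y)$ would be bounded.

We first show that $y$ is bounded below. Let $M(t):=1+\max_{[0,t]}y_-$, so that $w\ge-CM$. Take $t_0$ close to $T$ with $y(t_0)>1$. Consider an interval $[t_1,t_2]\subset(t_0,T)$ on which $y\le1$, with equality at both ends. There $\frac{\mathrm d}{\mathrm dt}(e^{3t}p)\le CM(t_2)$. Since $y(t_2)\geq y(t)$, each $t\in[t_1,t_2)$ is followed in this interval by a time at which $p\ge-\max_{[0,T]}|u|$. Hence $p\ge-CM(t_2)$ on $[t_1,t_2]$, and
\[
y\ge1-C(T-t_0)M(t_2)\ge-M(t_2)/2.
\]
It follows that $M(t)\le\max\{M(t_0),1+M(t)/2\}$ whenever $t>t_0$ and $y(t)\ge1$. So $y$ and $w$ are bounded below.

Put $u^*:=u(T)$, $q:=p+u^*$ and $\delta:=10^{-15}$. Increase $t_0$ so that $|u-u^*|\le\delta$ on $[t_0,T]$. Then
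\[
|\dot y-q|\le\delta,\qquad\dot q=-U'(y)-3q+\ell,\qquad\ell\le C.
\]
We claim that, for large $k$,
\begin{equation}\label{slow}
t\ge t_0\ \text{ and }\ y(t)\le k+\tfrac12\quad\Longrightarrow\quad q(t)\le\Lambda_k/2.
\end{equation}
If $q(t)>\Lambda_k/10$, let $t'\in(t_0,t)$ be the last time at which $q=\Lambda_k/10$. On $[t',t]$ we have $\dot y\ge q/2\ge\Lambda_k/20$, and the derivative of $q^2/2+U(y)$ is at most $\delta|U'(y)|+Cq$. The total variation of $U$ on $(-\infty,k+\frac12]$ is at most $3N_k$ for large $k$. Integrating with $y$ as the variable gives
\[
\frac{q(t)^2}{2}\le\frac{\Lambda_k^2}{200}+h_k+1+\frac{60\delta N_k}{\Lambda_k}+Ck=(0.065+o(1))\Lambda_k^2.
\]
This proves \eqref{slow}.

On riser $k$, put $R:=\frac12(q+\delta)_+^2+U(y)-h_k$. Since $U'\ge0$ there, $\dot R\le C(q+\delta)_+\le C\sqrt R$. By \eqref{slow}, $\sqrt R\le\Lambda_k/2$ whenever $y=k+\frac12$. So $\sqrt R\le\Lambda_k/2+C$ on the riser, with $C$ independent of $k$. But $R\ge\Lambda_k^2$ at $y=k+1$. For large $k$, this level is therefore never reached, a contradiction.

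\medskip\noindent\textbf{Global asymptotic stability.} For $t>\theta$, the term $z(t-\theta)$ decays like $e^{-3t}$. So $q:=\dot y$ satisfies
\[
\dot w=y,\qquad\dot y=q,\qquad\dot q=-3q-3y-w-U'(y).
\]
It suffices to show that $y\le1$ for all large $t$, since the system is then linear and stable.

The function $H:=\frac12q^2+U(y)+\frac32y^2+wy$ satisfies $\dot H\le y^2$. If $y\ge0$ on $[t_1,t]$ and $Y:=\max_{[t_1,t]}y$, then
\begin{equation}\label{arc}
H(t)\le H(t_1)+Y\big(w(t)-w(t_1)\big),\qquad\tfrac32Y^2+w(t_1)Y\le H(t_1).
\end{equation}
The second inequality follows from the first, applied at a time where $y=Y$.

If $y\ge0$ from some time on, then $y$ is bounded by \eqref{arc}. Hence $U'(y)$ and the whole state are bounded. Then $y$ is integrable and $\dot y$ is bounded, so $y\to0$. If $y\le0$ from some time on, there is nothing to prove.

In the remaining case there are infinitely many \emph{arcs}, that is, maximal intervals on which $y>0$. They do not accumulate, because the system is linear near $y=0$. Suppose that an arc ends with $q=-Q\le0$ and $w=w_2$, and put $\beta:=Q-w_2$. Measuring time from this moment, $y=te^{-t}(\beta t/2-Q)$ until the next arc. So $\beta>0$, and the next arc starts at $\tau=2Q/\beta$ with
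\begin{equation}\label{ret}
q=Qe^{-\tau},\qquad w=-(\beta+Q)e^{-\tau}.
\end{equation}
Over this gap, $L:=q^2+3w^2$ changes from $\beta^2(\tau^2-3\tau+3)$ to $\beta^2e^{-2\tau}(\tau^2+3\tau+3)$. It does not increase, because $e^{2\tau}(\tau^2-3\tau+3)$ has second-order Taylor polynomial $\tau^2+3\tau+3$ and third derivative $8\tau^2e^{2\tau}\ge0$.

By \eqref{ret}, every arc but the first starts with $w=-\nu<0$ and $q=q_1\in[0,\nu]$. For such an arc, \eqref{arc} gives
\[
Y\le\nu,\qquad Q^2\le q_1^2+2\nu(w_2+\nu).
\]
We distinguish two cases.
\begin{itemize}
\item If $w_2\le0$, the change in $L$ over the arc is at most $(w_2+\nu)(3w_2-\nu)\le-\nu\int y\,dt$. Until $y$ reaches $1$, we have $\dot q\le-3q+\nu$, and so $q\le\nu$. If $y$ does reach $1$, this gives $\nu\int y\,dt\ge\frac12$.
\item If $w_2>0$, then $\tau>2$ and $w_2<Q$, whence $Q\le3\nu$. By \eqref{ret}, the next arc starts with $L\le13e^{-4}Q^2\le2.2\nu^2$, whereas this one started with $L\ge3\nu^2$. If $y$ reaches $1$, then $\nu\ge1$.
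\end{itemize}
So the value of $L$ at the start of successive arcs is nonincreasing, and it drops by at least $\frac12$ after each arc that reaches $y=1$. There are only finitely many such arcs, as required.

\medskip\noindent\textbf{No bounded reachability sets and no uniform attractivity.} Start \eqref{ctrl2} from $(w,y,p)=(0,k_0,3\Lambda_{k_0-1})$, with $k_0$ large. Apply $u=1$ on the rising half of each ripple, $u=-1$ on its falling half, and $u=0$ on risers.

As long as $t\le1$ and $p\ge y$, we have $p/2\le\dot y\le2p$ and $0\le w\le y$. For $y\in[k,k+1]$, put $R:=p^2/2+U(y)-h_k\geq1$. Then $\dot R\ge U'(y)u-7p^2$ and $p\le\sqrt{2R}$. With $y$ as the variable,
\[
\frac{\mathrm d}{\mathrm dy}R^{3/2}\ge\frac12|U'|-30R^{3/2}\quad\text{on the tread},\qquad\frac{\mathrm dR}{\mathrm dy}\ge-14R\quad\text{on the riser}.
\]
The variation of $U$ on the tread is $2N_k$. Hence $R\ge e^{-10}R(k)$ on the tread, and $R\ge e^{-17}N_k^{2/3}\ge4\Lambda_k^2$ on the riser. By induction, $p^2/2\ge3\Lambda_{k-1}^2$ at $y=k$, and $p\ge\Lambda_{k-1}/100>k+1$ on $[k,k+1]$. The total time needed is at most $\sum_{k\ge k_0}200/\Lambda_{k-1}$, which is less than $\min\{1,\theta\}$ for large $k_0$. So the assumptions $t\le1$ and $p\geq y$ persist, and $y$ escapes before time $\theta$.

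Given $k>k_0$, stop at the time $t_k$ when $y=k+1$. Approximate the input in $L^1(0,t_k)$ by a continuous one with $|u|\le1$ and $u(t_k)=0$, so that $y\ge1$ on $[0,t_k]$ and $y(t_k)\ge k$. Extend it by zero. Take $z_0:=u(\cdot+\theta)$ and keep the other initial components constant. These initial states are bounded independently of $k$, so BRS fails.

For $t\ge t_k$, the delayed term vanishes. Then $E:=p^2/2+U(y)+y^2+w^2$ satisfies $\dot E\ge-CE$, so $E(t)\ge k^2e^{-Ct}$. Since $E$ is bounded on the unit ball, the state has norm at least $1$ on any prescribed interval $[0,T]$ once $k$ is large.

\section{Conclusion}
The loss of uniform attractivity found in \cite{CWMB} does not need any nonlinear dependence on delayed variables. It occurs for a stable third-order plant with an arbitrarily small linear delayed term and one sector nonlinearity. In this class it cannot occur at relative degree one or two, nor with fewer than three states. Without a sector bound, the threshold drops to relative degree two.

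Both of our nonlinearities are far from monotone. We do not know whether GAS implies UGA for \eqref{lure} when $\psi$ is monotone and $3\le r<\infty$.

\end{document}
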